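# How Many Latent States Does Contrastive Learning Need for Disentangled Representations?

Claude

*Autonomous unpublished manuscript*

## Abstract

Contrastive learning with a Laplace conditional is known to recover the true latent factors when the latent space is open and connected. This paper determines how far that assumption can be relaxed by considering a latent space of $N$ random states in $[0,1]^n$. We find two thresholds. If $\log n\ll N\ll n/\log n$, the mean correlation coefficient of every learning method tends to zero, even with infinitely many training pairs. If $N\gg n\log^8N$, then with high probability every optimal encoder recovers all but at most $2n$ states exactly, and the others with vanishing error. Exact identifiability needs quadratically many states: its probability tends to $e^{-2c}$ when $n\to\infty$ and $n^2/N\to c$. The results apply to four common contrastive losses.

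## 1 Introduction

A representation is disentangled when its coordinates correspond to the factors that generated the data. Contrastive learning (CL) can provably find such representations when the probability of a positive pair decays with a suitable distance between its latents [2]. Matthes, Han and Shen [1] proved this for four losses, arbitrary marginals, and any open and connected latent space. They also observed recovery on a disconnected space, which their theory does not cover.

Finite latent spaces are the extreme case. They arise whenever data are generated from a fixed collection of scenes, as in the 3DIdent benchmark [2]. An encoder can then place each state wherever it likes, and only the pairwise distances constrain it. It is not clear in advance that fewer than exponentially many states suffice, since that many are needed to fill a cube.

We answer this question for the Laplace conditional, the standard model of sparse transitions [3]. Our contributions are as follows:

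- We prove that no method disentangles $n$ factors from $\log n\ll N\ll n/\log n$ random states.
- We show that this bound is tight up to logarithmic factors: slightly more than linearly many states force every global optimum to be disentangled.
- We determine the probability that the exact conclusions of [1] hold. It follows a birthday law with threshold $N\asymp n^2$.

## 2 Related Work

**Identifiability of Contrastive Learning.** Zimmermann et al. [2] treated spheres and convex bodies, and [1] extended the second case to open connected sets. Later work covers anisotropic conditionals [4], several modalities [5] and restricted sampling of positives [6], again on continuous spaces. Discrete latents have been identified through assumptions on the measurement structure [7]. We make no such assumptions.

**Rigidity in Normed Spaces.** Our problem reduces to whether points are determined by their $\ell_1$ distances. For even $\beta\ge4$, combining [8] and [9] shows that $2n+2$ generic points are determined by their $\ell_\beta$ distances. Polyhedral norms such as $\ell_1$ behave differently, because open sets of flexible configurations exist at every size [10, 11]. The closest work is by Dewar [11], who gave a finite test for a given rigid configuration, a characterization in the $\ell_1$ plane, and sufficient conditions in $\ell_\infty^n$. To our knowledge, no bound polynomial in $n$ was known for random points in $\ell_1^n$.

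We use Dewar's comparison of column spaces [11, Lemma 3.7]. The strategy of deriving uniqueness from rigidity after deleting any one point is due to Tanigawa [12] in Euclidean space, and [11] has an $\ell_\infty$ version. We also use cut vectors [13] and standard arguments about random sign vectors, as in [14].

## 3 Contrastive Learning on Finite Latent Spaces

### 3.1 Data Generating Process

Let $n,N\ge2$. The states $s_1,\dots,s_N$ are drawn once, independently and uniformly from $[0,1]^n$, and form the rows of a matrix $S$. The probabilities in our theorems refer to this draw. Given arbitrary positive probabilities $p_i$ and positive weights $Q_j$, a positive pair is obtained from $i\sim p$ and

$$
p(j\mid i)=\frac{Q_j}{Z_i}\,e^{-d(s_i,s_j)},\qquad d(s,\tilde s)=\|s-\tilde s\|_1/\sigma ,
$$

where $Z_i$ normalizes. This is the model of [1] with sums in place of integrals. The learner observes the states through an injective generator $g$ and trains an encoder $f$ with values in $\mathbb R^n$. We write $h=f\circ g$.

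### 3.2 Contrastive Learning Approaches

As in [1], the dissimilarity is

$$
\delta_{ij}=d(h(s_i),h(s_j))+\alpha(h(s_i))+\tilde\alpha(h(s_j)),
$$

with learnable functions $\alpha$ and $\tilde\alpha$. Let $\mathbb E_+$ average over positive pairs and $\mathbb E_-$ over independent $i,j\sim p$. The four losses are

$$
\begin{aligned}
\mathcal L_{\delta\text{-NCE}}&=\mathbb E_+\log(1+e^{\delta_{ij}})+\mathbb E_-\log(1+e^{-\delta_{ij}}),\\
\mathcal L_{\delta\text{-INCE}}&=\mathbb E_+\,\mathbb E_{j_1,\dots,j_K\sim p}\log\Big(1+\textstyle\sum_{a=1}^K e^{\delta_{ij}-\delta_{ij_a}}\Big),\\
\mathcal L_{\delta\text{-SCL}}&=-2\,\mathbb E_+e^{-\delta_{ij}}+\mathbb E_-e^{-2\delta_{ij}},\\
\mathcal L_{\delta\text{-NWJ}}&=\mathbb E_+\delta_{ij}+\mathbb E_-e^{-\delta_{ij}}.
\end{aligned}
$$

An encoder is *optimal* if, together with some $\alpha$ and $\tilde\alpha$, it globally minimizes the loss. For each loss, these are exactly the encoders that preserve the distance vector $D=(\|s_i-s_j\|_1)_{i<j}$ (Lemma 1).

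### 3.3 Identifiability

Throughout, $C$ denotes a sufficiently large absolute constant. All proofs are in Appendix A.

We begin with the lower bound. For $Y\in\mathbb R^{N\times n}$, the mean correlation coefficient is

$$
\operatorname{MCC}(S,Y)=\max_{\pi}\frac1n\sum_{k=1}^n\big|\operatorname{corr}(S^k,Y^{\pi(k)})\big| .
$$

Here $\pi$ ranges over permutations, superscripts denote columns, and a constant column has correlation zero.

**Theorem 1 (Too few states).** *Every measurable map $\Phi$ from distance vectors to $\mathbb R^{N\times n}$ satisfies*

$$
\mathbb E\,\operatorname{MCC}(S,\Phi(D))\le C\sqrt{\Big(\frac Nn+\frac1N\Big)\log n}.
$$

This bound applies to every learning method. Fix $p$, $Q$ and the observations $g(s_1),\dots,g(s_N)$ in advance. This is compatible with a smooth invertible generator, since diffeomorphisms of $\mathbb R^n$ act transitively on $N$-tuples of distinct points. The distribution of the training data then depends only on $D$. Conditioning on the remaining randomness turns any method into a map $\Phi$.

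In particular, $\Phi$ may return the lexicographically first configuration in the cube with distances $D$. Thus, for $\log n\ll N\ll n/\log n$, there are optimal encoders with vanishing MCC.

Next we show that nearly linearly many states suffice. Each factor has a smallest and a largest state. We call these the *extreme* states. There are $2n$ of them, counted with multiplicity. Set

$$
\Delta=C\,n^2\log^{16}N\,/\,N^2 .
$$

**Theorem 2 (Recovery from nearly linearly many states).** *With probability at least $1-\Delta$, the following holds for all optimal encoders simultaneously. There are a signed permutation matrix $P$ and a vector $b$, depending on the encoder, such that*

1. *$h(s_i)=Ps_i+b$ for every state that is not extreme;*
2. *$\|h(s_i)-Ps_i-b\|_1\le C\log^5N/N$ for every extreme state.*

Hence, for $N\gg n\log^8N$, the smallest MCC among optimal encoders tends to one in probability. The main step is to rule out infinitesimal motions that preserve distances. Two states that differ in only one coordinate would constrain such a motion strongly. No such pair occurs in the sample, but its two members have nearly typical distributions. Since rank is subadditive, a single random state must also impose many constraints on average.

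The exception for extreme states cannot be removed. Following [1], call $S$ *weakly identifiable* if every optimal $h$ is affine. Call it *strongly identifiable* if every optimal $h$ is a signed permutation followed by a shift.

**Theorem 3 (Exact identifiability).** *For $N\ge n+2$,*

$$
q-\Delta\le\Pr(\text{strongly identifiable})\le\Pr(\text{weakly identifiable})\le q,
$$

*where*

$$
q=\prod_{k=0}^{n-1}\Big(1-\frac{2k}{N}\Big)\Big(1-\frac{2k}{N-1}\Big)\le e^{-2n(n-1)/N}
$$

*is the probability that the $2n$ extreme states are distinct.*

If $n\to\infty$ and $n^2/N\to c<\infty$, both probabilities tend to $e^{-2c}$. For fixed $n$, each kind of identifiability fails with probability $(2n(n-1)+o(1))/N$. The conclusions of Theorems 1 and 2 in [1] therefore need order $n^2$ random states under a Laplace conditional, whereas $2n+2$ suffice for even exponents $\beta\ge4$.

## 4 Investigation of Limitations

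Theorem 2 does not extend to all norms covered by [1, Theorem 1]. Take $d=\|\cdot\|_\infty$, $0<a<1/2$ and $N\le e^{a^2n/4}$. A given pair has distance at most $1-a$ with probability $(1-a^2)^n$. Thus all distances exceed $1-a$ with probability at least $1-e^{-a^2n/2}$. On this event, the entries of $S$ in $[a,1-a]$ can be replaced by arbitrary values in that interval without changing any distance. This norm therefore needs exponentially many states.

Theorems 2 and 3 concern global optima of population losses, with the correct distance and output dimension. Their constants are too large to give useful bounds at benchmark sizes, and a logarithmic gap remains between Theorems 1 and 2. Between the two thresholds, the failure of exact identifiability is small in size, as Theorem 2 shows.

## 5 Conclusion

Under a Laplace conditional, an open connected latent space can be replaced by a small random set. Disentanglement needs a number of states that is linear in the number of factors, up to logarithms. Exact recovery needs a quadratic number. Its essentially only obstruction is a state that is extreme in two factors at once.

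## A Proofs of the Theorems

### A.1 Reduction to distances

The first lemma is the finite version of [1, Lemmas 1 and 2]. It holds for any metric $d$.

**Lemma 1.** *An encoder is optimal if and only if $d(h(s_i),h(s_j))=d(s_i,s_j)$ for all $i,j$.*

*Proof.* Let $r_{ij}=p(j\mid i)/p_j$, and first minimize over all arrays $\delta$. The NCE, SCL and NWJ losses split into one term per ordered pair, with unique minimizer $e^{-\delta_{ij}}=r_{ij}$. InfoNCE is the cross-entropy for locating the positive among $K+1$ shuffled candidates, whose posterior is proportional to $r_{ij}$. It is minimal exactly when $e^{-\delta_{ij}}/r_{ij}$ does not depend on $j$.

A distance-preserving $h$ is injective, so it attains these minima with suitable $\alpha$ and $\tilde\alpha$. Every optimal $h$ therefore satisfies $d(h(s_i),h(s_j))-d(s_i,s_j)=a_i+b_j$ for some numbers $a_i,b_j$. The diagonal gives $b_i=-a_i$. The left side is symmetric and the right side antisymmetric, so both vanish. ∎

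Let $\varepsilon_{ij}\in\{\pm1\}^n$ be the sign vector of $s_i-s_j$. For an index set $U$, define

$$
A_\varepsilon:(\mathbb R^n)^U\to\mathbb R^{\binom U2},\qquad (A_\varepsilon v)_{ij}=\varepsilon_{ij}\cdot(v_i-v_j).
$$

For $U=[N]$ we have $D=A_\varepsilon S$. An element of the kernel is a *flex*. The set $U$ is *rigid* if all its flexes are constant, or equivalently if the rank is $n(|U|-1)$. Almost surely the entries of $S$ are linearly independent over $\mathbb Q$, and we assume this throughout.

### A.2 The lower bound

Put $M=\binom N2$ and $U=[N]$.

**Lemma 2.** *The map $A_\varepsilon$ is onto with probability at least $1-N^2e^{-n/(2N)}$.*

*Proof.* For $J\subseteq[N]$, let $\chi_J\in\mathbb R^M$ indicate the pairs separated by $J$. For an ordering $\pi$ of $[N]$, let $L_\pi$ be the span of $\chi_J$ over its initial segments. The columns of $S$ define $n$ independent uniform orderings. The image of $A_\varepsilon$ contains $L_\pi$ for each of them: for column $k$, take $v_i=-e_k$ on $J$ and $v_i=0$ elsewhere.

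Fix a subspace $H\subseteq\mathbb R^M$ of codimension $r$, and choose $r$ pairs whose unit vectors are independent modulo $H$. Let $\pi$ be uniform, and obtain $\pi'$ by swapping positions $(1,2),(3,4),\dots$. Then $\pi'$ is also uniform. If a swapped pair $a,b$ follows the segment $J$, then

$$
\chi_{J\cup\{a\}}+\chi_{J\cup\{b\}}-\chi_J-\chi_{J\cup\{a,b\}}=2e_{ab},
$$

so $e_{ab}\in L_\pi+L_{\pi'}$. Each pair is swapped with probability at least $1/N$. Adding $L_\pi+L_{\pi'}$ to $H$ thus raises its dimension by at least $r/N$ in expectation. By subadditivity, adding $L_\pi$ alone raises it by at least $r/(2N)$ in expectation.

After $n$ columns, the expected codimension is at most $M(1-1/(2N))^n$. ∎

**Proof of Theorem 1.** Let $\rho^2=(N/n+1/N)\log n$. We may assume $\rho\le1/4$. Then $N\le n/(16\log n)$, and $A_\varepsilon$ is onto with probability at least $1-1/n$.

Center the columns of $\Phi(D)$ and normalize the nonzero ones. Let $\mathcal W(D)$ consist of the at most $2^nn!$ matrices obtained by permuting these columns and changing their signs. Each $W\in\mathcal W(D)$ has zero column sums and $\|W\|_F^2\le n$. Put

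$$
G(D,X)=\max_{W\in\mathcal W(D)}\langle W,X\rangle .
$$

Call a column of $S$ *flat* if its centered norm is below $\sqrt N/10$. Its squared centered norm is at least $\frac12\sum_{i\le N/2}(s_{2i}^k-s_{2i-1}^k)^2$, which has mean at least $N/36$ and variance $O(N)$. A column is therefore flat with probability $O(1/N)$. Moreover,

$$
\operatorname{MCC}(S,\Phi(D))\le\frac{\#\{\text{flat columns}\}}n+\frac{10\,G(D,S)}{n\sqrt N}.\tag{1}
$$

For a set $B$ of $M$ entries of $S$, let $\mathcal E_B$ be the event that the corresponding square submatrix of $A_\varepsilon$ is invertible and $G(D,S)\ge3\rho n\sqrt N$. Let $S^{(B)}$ be $S$ with these entries replaced by $1/2$. We have $|\langle W,S-S^{(B)}\rangle|\le\sqrt{nM}/2\le\rho n\sqrt N$. So on $\mathcal E_B$ the vector $D$ lies in

$$
\mathcal D_B=\{D'\in[0,n]^M: G(D',S^{(B)})\ge2\rho n\sqrt N\}.
$$

This set depends only on the entries outside $B$. Hoeffding's inequality for each fixed $D'$ and $W$ gives

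$$
\mathbb E\operatorname{vol}(\mathcal D_B)\le n^M\,2^nn!\,e^{-8\rho^2nN}.
$$

Now fix the entries outside $B$. Insert the other entries one at a time, each into one of at most $N$ positions in the order of its column. This splits $[0,1]^B$, up to a null set, into at most $N^M$ cells on which all signs are constant. On each cell, $D$ is an affine function with an integer matrix. If that matrix is invertible, its determinant has absolute value at least one, so the preimage of $\mathcal D_B$ in the cell has volume at most $\operatorname{vol}(\mathcal D_B)$. Hence

$$
\sum_B\Pr(\mathcal E_B)\le(nN)^MN^Mn^M\,2^nn!\,e^{-8\rho^2nN}
\le e^{2(N^2+n)\log n-8\rho^2nN}=e^{-6\rho^2nN}\le\frac1n .
$$

If $A_\varepsilon$ is onto, some such submatrix is invertible. Thus the last term of (1) is at most $30\rho$ with probability at least $1-2/n$. The expected MCC is at most $30\rho+O(1/N)+2/n=O(\rho)$. ∎

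### A.3 A rigid set of states

Set

$$
\ell=\lceil10\log N\rceil,\qquad \tau=100\,\ell^4/N .
$$

Theorem 2 and the first inequality of Theorem 3 are trivial if $\Delta\ge1$. By the choice of $C$, we may therefore assume that $N$ is large, $n\tau\le1/12$ and $18nN\tau^2\le1/2$.

The *depth* of a coordinate $z^k$ is $\min(z^k,1-z^k)$. The coordinate is *shallow* if its depth is below $2\tau$, and *deep* otherwise. A point of the cube is

- *regular* if it has at most one shallow coordinate;
- *balanced* if, for every $t>0$, at most $4nt+\ell$ of its coordinates have depth at most $t$.

A balanced point has at most $\ell$ shallow coordinates. A uniform point is balanced with probability $1-O(N^{-9})$. Indeed, for $a=1,\dots,n$, the count at $t=a/n$ is binomial with mean at most $2a$. By the exponential Markov inequality, it exceeds $4(a-1)+\ell$ with probability at most $e^{4-\ell}$.

**Lemma 3.** *Fix a balanced point $z$. Let $x_1,\dots,x_m$, with $m\ge N/(20\ell)$, be i.i.d. points with independent coordinates, uniform on $[\tau,1-\tau]$ in each deep coordinate of $z$. With probability at least $1-N^{-9}$, the span of the sign vectors of $z-x_j$ contains $e_k$ for every deep coordinate $k$. If $z$ is also regular, this span is then $\mathbb R^n$.*

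*Proof.* Reveal the vectors one at a time. Let $H$ be the current span, $c$ its codimension, and $\phi$ the number of deep $k$ with $e_k\notin H$. Suppose $\phi\ge1$. Then $c\le\phi+\ell\le2\ell\phi$.

Among these $\phi$ coordinates, choose $k$ with the largest depth $t$. Since $t\ge2\tau$, balance gives $\phi\le4nt+\ell\le\ell t/\tau$. The $k$-th sign takes each value with probability at least $t-\tau\ge t/2$. Given the other signs, the two possible vectors differ by $2e_k$, so they do not both lie in $H$. The next vector thus leaves $H$ with probability at least $t/2\ge c\tau/(4\ell^2)$.

It follows that $\mathbb E[c\,\mathbf 1_{\phi\ge1}]$ shrinks by a factor $1-\tau/(4\ell^2)$ at each step. After $m$ steps it is at most $ne^{-\ell}\le N^{-9}$. Finally, $n-1$ standard basis vectors and any sign vector span $\mathbb R^n$. ∎

Each of the $2n$ facets $F$ of the cube has a *height* function. It is $t_F(z)=z^k$ for the facet $z^k=1$, and $t_F(z)=1-z^k$ for the facet $z^k=0$.

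**Lemma 4.** *Let $R$ index independent uniform points of $[\tau,1-\tau]^n$, and let $T$ index further independent uniform points of $[0,1]^n$, with $N/4\le|R|,|T|\le N$. With probability $1-O(N^{-7})$, the set consisting of $R$ and the regular points of $T$ is rigid.*

*Proof.* For a facet $F$ with coordinate $k$, define

$$
\begin{aligned}
B_F&=\{z\in[0,1]^n: t_F(z)>1-\tau,\ \text{all other coordinates deep}\},\\
B_F'&=\{z\in[0,1]^n: 0.2\le t_F(z)\le0.4,\ \text{all other coordinates deep}\},\\
R_F&=\{j\in R:t_F(s_j)>0.4\}.
\end{aligned}
$$

Both boxes consist of regular points. The boxes $B_F$ are pairwise disjoint, with $\operatorname{vol}B_F\ge\tau/2$ and $\operatorname{vol}B_F'\ge1/10$.

Call $z\in B_F$ *good* if the sign vectors of $z-s_j$, over $j\in R$ with $t_F(s_j)<0.2$, span $\mathbb R^n$. There are at least $N/40$ such $j$, except with probability $e^{-\Omega(N)}$. By Lemma 3, a fixed balanced $z\in B_F$ is good with probability $1-O(N^{-9})$. The unbalanced points make up a fraction $O(N^{-8})$ of $B_F$. Markov's inequality and a union bound show that, with probability $1-O(N^{-7})$, at least half of every $B_F$ is good.

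Except with probability $e^{-\Omega(N)}$, the sets $R_F$ of opposite facets also intersect. Fix points of $R$ with both properties.

Let $V\subseteq(\mathbb R^n)^R$ be a subspace containing the constants, and put $r=\dim V-n$. For regular $z$, let $V(z)$ consist of those $v\in V$ for which some $u\in\mathbb R^n$ satisfies

$$
\operatorname{sgn}(z-s_j)\cdot(u-v_j)=0\quad\text{for all }j\in R.\tag{2}
$$

For other $z$, put $V(z)=V$. Let $\kappa(z)=\dim V-\dim V(z)$. We claim that, for uniform $z$,

$$
\mathbb E\,\kappa(z)\ge\tau r/8.\tag{3}
$$

Let $b_F$ be the codimension in $V$ of the subspace on which $v_j^k$ is constant over $j\in R_F$. The sets $R_F$ of opposite facets overlap and cover $R$. The intersection of these $2n$ subspaces therefore consists of the constants, so $\sum_Fb_F\ge r$.

Take a good $z\in B_F$ and any $z'\in B_F'$ that differs from it only in coordinate $k$. Let $v\in V(z)\cap V(z')$, with solutions $u,u'$ of (2). If $t_F(s_j)<0.2$, the sign vectors of $z-s_j$ and $z'-s_j$ coincide. These vectors span $\mathbb R^n$, so $u=u'$. If $j\in R_F$, the two sign vectors differ exactly in coordinate $k$, and subtracting the equations gives $v_j^k=u^k$. Hence

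$$
\kappa(z)+\kappa(z')\ge b_F .
$$

The averages of $\kappa$ over $B_F$ and over $B_F'$ thus sum to at least $b_F/2$. Summing over facets and using the disjointness of the $B_F$, we obtain

$$
r/2\le(2/\tau+20n)\,\mathbb E\kappa\le(4/\tau)\,\mathbb E\kappa ,
$$

which proves (3).

Start with $V=(\mathbb R^n)^R$, and replace $V$ by $V(z)$ for each point $z$ of $T$ in turn. By (3), the final value of $r$ has expectation at most $nNe^{-\tau N/32}=O(N^{-9})$. The restriction of any flex to $R$ survives all these steps. So, with probability $1-O(N^{-9})$, every flex is constant on $R$.

By Lemma 3, with probability $1-O(N^{-8})$ the sign vectors from each regular point of $T$ to $R$ span $\mathbb R^n$. A flex then takes the same value at these points as on $R$. ∎

### A.4 From rigidity to recovery

Let $R$ index those of the first $\lfloor N/2\rfloor$ states that lie in $[\tau,1-\tau]^n$, and let $T$ index the last $\lceil N/2\rceil$ states. Let $U$ consist of $R$ and the regular states of $T$. Except with probability $e^{-\Omega(N)}$, we have $|R|\ge N/3$. Given the index set $R$, its states are uniform on the smaller cube and independent of each other and of all other states.

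For an optimal encoder, write $y_i=h(s_i)$. Order the $y_i$ in each coordinate, breaking ties arbitrarily. This gives sign vectors $\eta_{ij}=-\eta_{ji}$, and Lemma 1 says that

$$
\eta_{ij}\cdot(y_i-y_j)=\varepsilon_{ij}\cdot(s_i-s_j).\tag{4}
$$

All exceptional events below depend only on $S$, not on the encoder.

**Lemma 5.** *With probability $1-O(N^{-6})$, every optimal encoder satisfies $y_i=s_i$ for all $i\in U$, after a signed permutation and a shift of its output.*

*Proof.* By Lemma 4 and a union bound, we may assume that $U$ and all sets $U\setminus\{i\}$ are rigid.

We may also assume that the only vectors $c$ with $c\cdot\varepsilon_{ij}=\pm1$ for all distinct $i,j\in R$ are the $\pm e_k$. To see this, take $m=\lfloor|R|/2\rfloor$ disjoint pairs in $R$. Their sign vectors are independent and uniform. They span $\mathbb R^n$ with probability at least $1-N^{-9}$, by Lemma 3 applied at the center of the cube. Any such $c$ is then determined by $n$ of these vectors and $n$ signs.

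If $c$ has two nonzero entries, varying the two corresponding signs produces at least three values of the inner product. So each remaining vector satisfies the condition with probability at most $3/4$. Since $N\ge1200\,n\ell^4$, the union bound $(2m)^n(3/4)^{m-n}$ is $e^{-\Omega(N)}$.

Now consider $A_\varepsilon$ and $A_\eta$ on $U$. If a rational vector $\omega$ satisfies $\omega^\top A_\eta=0$, then (4) gives $\omega^\top A_\varepsilon S=0$. Rational independence forces $\omega^\top A_\varepsilon=0$. As $A_\eta$ is an integer matrix, it follows that $\operatorname{im}A_\varepsilon\subseteq\operatorname{im}A_\eta$. The first space has the largest possible dimension, $n(|U|-1)$, so the two are equal.

Fix $i\in U$ and $k\in[n]$. Apply $A_\eta$ to the array that equals $e_k$ at $i$ and zero elsewhere. The result equals $A_\varepsilon v$ for some $v$, and it vanishes on pairs avoiding $i$. By rigidity of $U\setminus\{i\}$, we may take $v_j=0$ for $j\ne i$. Then $\eta_{ij}^k=v_i\cdot\varepsilon_{ij}$ for all $j\in U\setminus\{i\}$. Doing this for every $k$ yields a matrix $P_i$ with $\eta_{ij}=P_i\varepsilon_{ij}$.

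Antisymmetry gives $(P_i-P_j)\varepsilon_{ij}=0$. Each row of $i\mapsto P_i$ is therefore a flex, and all $P_i$ equal one matrix $P$. Its rows have inner product $\pm1$ with all $\varepsilon_{ij}$, so they are of the form $\pm e_k$.

Finally, (4) says that $i\mapsto P^\top y_i-s_i$ is a flex on $U$, hence constant. The states of $U$ affinely span $\mathbb R^n$ almost surely. Thus $P$ is invertible and is a signed permutation. ∎

Normalize $y$ and $\eta$ as in Lemma 5. The *zone* of a facet $F$ is the half-space $t_F>1-3\tau$. For each zone containing $s_i$, define the displacement $w_{iF}=t_F(y_i)-t_F(s_i)$.

**Lemma 6.** *With probability $1-O(N^{-6})$, the following hold for every optimal encoder and every $i$:*

1. *$y_i^k=s_i^k$ for every deep coordinate $k$ of $s_i$;*
2. *$y_i$ and $s_i$ lie in the same zones;*
3. *$\sum_Fw_{iF}=0$ and $\|y_i-s_i\|_1\le6\ell\tau$.*

*Proof.* Split $R$ by index into $2\ell+1$ blocks, each of size at least $N/(20\ell)$. With the stated probability, all states are balanced and every block has three properties:

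- It satisfies the conclusion of Lemma 3 for each state outside $R$.
- For each facet, it contains a state with height in $(1-3\tau,1-2\tau)$. Each state of $R$ qualifies with probability at least $\tau$.
- It contains a state in no zone. Each state of $R$ qualifies with probability at least $1/2$.

Only $i\notin R$ needs an argument. Let $E=\{j\in R:\eta_{ij}\ne\varepsilon_{ij}\}$. If $\sum_{j\in R}\lambda_j\eta_{ij}=0$ with rational coefficients, then (4) and $y_j=s_j$ give

$$
\sum_{j\in R}\lambda_j(\varepsilon_{ij}-\eta_{ij})\cdot s_j=\Big(\sum_{j\in R}\lambda_j\varepsilon_{ij}\Big)\cdot s_i .
$$

Rational independence forces $\lambda_j=0$ for $j\in E$. No linear dependence among the $\eta_{ij}$ involves $E$, and hence

$$
|E|+\operatorname{rank}\{\varepsilon_{ij}:j\in R\setminus E\}\le n .
$$

The vectors $\varepsilon_{ij}$ of each block have rank at least $n-\ell$, and some block contains at most $|E|/2$ elements of $E$. So $|E|+n-\ell-|E|/2\le n$, that is, $|E|\le2\ell$. Consequently some block is disjoint from $E$.

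For $j$ in this block, (4) gives $\varepsilon_{ij}\cdot(y_i-s_i)=0$. The first property of the block proves claim 1.

Suppose $t_F(s_i)>1-2\tau$, and take $j$ in the block with height in $(1-3\tau,1-2\tau)$. Since $\eta_{ij}=\varepsilon_{ij}$, we have $t_F(y_i)\ge t_F(s_j)>1-3\tau$. Together with claim 1, this proves claim 2.

For $j$ in the block and in no zone, $\varepsilon_{ij}\cdot(y_i-s_i)=\sum_Fw_{iF}$, so this sum vanishes. It has at most $\ell$ nonzero terms, each at least $-3\tau$. This proves claim 3. ∎

### A.5 The extreme states

**Proof of Theorem 2.** Form the bipartite graph that joins each state to the zones containing it. A given cycle through $r$ states and $r$ zones is present with probability at most $(3\tau)^{2r}$. The graph therefore has a cycle with probability at most

$$
\sum_{r\ge2}(18nN\tau^2)^r=O(n^2\log^{16}N/N^2).
$$

With probability at least $1-\Delta$, the graph is a forest and Lemma 6 holds. We work on this event.

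Let $s_i\neq s_j$ lie in the zone of $F$. They share no other zone. By Lemma 6, the coordinates other than that of $F$ change their distance by

$$
\sum_{F'\ne F}w_{iF'}+\sum_{F'\ne F}w_{jF'}=-w_{iF}-w_{jF}.
$$

The total distance is unchanged. Since $|a-b|=a+b-2\min(a,b)$, this gives

$$
\min\{t_F(y_i),t_F(y_j)\}=\min\{t_F(s_i),t_F(s_j)\}.\tag{5}
$$

Each zone contains a state from every block, so it contains at least two states. List their heights as $t_1>t_2>\cdots$, and let $t_1',t_2',\dots$ be the heights of their encodings. By (5), $\min(t_1',t_2')=t_2$. For $a\ge3$, we get $\min(t_1',t_a')=t_a<t_1'$, so $t_a'=t_a$. We conclude:

$(\ast)$ *In each zone, only the two highest states can be displaced. The second has nonnegative displacement, and if it is positive, the highest has negative displacement.*

A state that is not extreme is highest in no zone. Its displacements are nonnegative and sum to zero, so it is recovered exactly. For extreme states, Lemma 6 gives the bound $6\ell\tau=O(\log^5N/N)$. ∎

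**Proof of Theorem 3.** In each coordinate, the smallest and largest states form a uniform ordered pair of distinct indices. These pairs are independent, so the extreme states are distinct with probability $q$.

Suppose one state is highest for two facets $F$ and $F'$. These belong to different coordinates. Raise its height for $F$ by a small $w>0$, and lower its height for $F'$ by $w$. If $w$ is smaller than its lead for $F'$, no distance changes. By Lemma 1, the resulting encoder is optimal. It fixes the other $N-1\ge n+1$ states, which affinely span $\mathbb R^n$ almost surely, so it is not affine. This proves the upper bound for all $N\ge n+2$.

Conversely, suppose that the extreme states are distinct and that the event in the proof of Theorem 2 holds. This has probability at least $q-\Delta$. Assume that some optimal encoder has $y_i\ne s_i$. Since its displacements sum to zero, there are facets with $w_{iF}>0$ and $w_{iF'}<0$.

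By $(\ast)$, state $i$ is highest for $F'$, and so it is not highest for $F$. It is therefore second for $F$, and the highest state $j$ has $w_{jF}<0$. The same argument applies to $j$, whose positive displacement lies in a zone other than that of $F$. Continuing gives an infinite walk $i,F,j,\dots$ that never reverses a step. This is impossible in a finite forest.

Thus $y_i=s_i$ for all $i$, and $S$ is strongly identifiable. ∎
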